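# Clusters Missed by All Stationary Kurtosis Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projections with extreme kurtosis are often used to look for groups in multivariate data. Peña, Prieto and Rendón (2017) related the stationary directions of the kurtosis of a normal mixture with common covariance matrix to its discriminant directions. We study how much this relation can guarantee for the population kurtosis. In every dimension $p\ge3$, with a number of groups that depends on $p$, all the stationary directions can be arbitrarily close to three directions in a plane. It follows that, in the worst case, the share of variance that the groups explain in the best stationary projection is of the order of the *second smallest* discriminant eigenvalue. For affinely independent centers we construct mixtures with a fixed number of arbitrarily well separated groups, of comparable weights, in which one projection splits the groups into two distant blocks while every stationary projection is almost independent of the groups. If small weights are allowed, the stationary directions for $p+1$ affinely independent centers can be arbitrarily close to $o(p)$ directions, and for $p\ge30$ they can lie exactly in a hyperplane.

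**Key words:** Projection pursuit; Mixture models; Discriminant subspace; Tensor eigenvectors.

## 1 Introduction

When a sample with many variables comes from several populations, it is common to search for the groups in a few univariate projections. The kurtosis coefficient is a popular criterion for choosing them. For two normal groups with the same covariance matrix, Peña and Prieto (2001) proved that one of its extremes gives Fisher's direction, unless a group has weight $(3-\sqrt3)/6$. The sample version is analyzed by Radojičić et al. (2021). A related approach uses the eigenvectors of a kurtosis matrix, see Tyler et al. (2009) and Peña et al. (2010). Becquart et al. (2024) study it for more than two groups and find that failures seem rare.

Peña, Prieto and Rendón (2017), referred to below as PPR, consider $k$ normal groups with affinely independent centers. Their Theorem 1 places the stationary directions of the kurtosis in the discriminant subspace, and they conclude that the extreme directions generate this subspace. Their Theorem 2 concerns directions that project the centers onto two points at distance $V$. It shows that the gradient of the kurtosis at such a direction tends to zero as $V\to\infty$. To find the groups one needs converse statements. Do the stationary directions span the discriminant subspace? Is one of them near a given two-block direction? Is at least one of them informative?

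The known negative examples do not answer these questions. Well separated mixtures can match many moments of a normal distribution, see Diakonikolas et al. (2017). The kurtosis is then constant, so every direction is stationary, including the useful ones. Failures due to sampling are studied by Grozavescu and Girolami (2026).

The difficulty is to control all the stationary directions at once. They are the real eigenvectors of a symmetric tensor of order four, and there are always at least $p$ of them, see Chang et al. (2009). Their number has been studied by Maccioni (2016) and Kozhasov (2017), and special configurations in three variables by Beorchia et al. (2020). For a quadratic form they contain an orthonormal basis, so they cannot concentrate near a proper subspace.

In this article we show that for a quartic form, in any dimension, they can all concentrate near three coplanar directions. As far as we know this is new, and the plane cannot be replaced by a line. Combining this example with moment matching, we obtain the worst-case discriminating power of the stationary directions up to an absolute constant. We also show that the three questions above have negative answers under the assumptions of PPR.

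Section 2 presents the quartic form and a way to obtain it from a mixture. Section 3 gives upper and lower bounds for discrimination. Section 4 deals with two-block directions, and Section 5 with the space generated by the stationary directions when $k=p+1$. Section 6 contains some concluding remarks.

## 2 Stationary directions close to a plane

Consider the random vector
$$X\sim\alpha_1N(\mu_1,\Sigma)+\dots+\alpha_kN(\mu_k,\Sigma),\qquad X\in\mathbb R^p,$$
with positive weights, $\Sigma$ positive definite and mean $\bar\mu$. Let $B=\sum_i\alpha_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^T$ and $S=\Sigma+B$. In Sections 4 and 5 we impose the condition used by PPR:

**A1.** The centers $\mu_1,\dots,\mu_k$ are affinely independent.

The kurtosis coefficient of $d^TX$ is
$$\kappa(d)=3+\frac{C(d)}{(d^TSd)^2},\qquad C(d)=\sum_i\alpha_i\big(d^T(\mu_i-\bar\mu)\big)^4-3(d^TBd)^2.\tag{1}$$
The quartic form $C$ is the fourth cumulant of the projected centers.

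A direction is a line through the origin, and it is *stationary* if $\nabla\kappa$ vanishes on it. Angles are measured in the inner product given by $S$, so the cosine of the angle between two directions is the absolute correlation of the two projections. These notions are affine invariant. When $S=I$, the stationary directions are those of $C$ on the unit sphere.

We will often use the following consequence of compactness, which we call *stability*. If a sequence of functions on the sphere converges in $C^1$, their stationary points eventually lie in any given neighborhood of the stationary set of the limit.

Write $d=(x,s,y_1,\dots,y_{p-2})$. Fix $0<a\le10^{-3}$, let $a_1=a$ and $a_{j+1}=a_j^5$, and define
$$F(d)=xs^3+\sum_{j=1}^{p-2}\Big(a_j\,s\,y_j^3+\tfrac12a_j^2\,y_j^2\,\|d\|^2\Big).\tag{2}$$

**Theorem 1** *Let $p\ge3$. Every stationary point of $F$ on the unit sphere is proportional to $(1,\pm\sqrt3,0,\dots,0)$ or satisfies*
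$$s^2+\|y\|^2\le4a^{2/9}.$$

**Proof** On the sphere the factor $\|d\|^2$ in (2) can be dropped, and the Lagrange conditions are
$$s^3=\lambda x,\qquad 3s^2x+\sum_ja_jy_j^3=\lambda s,\qquad 3a_jsy_j^2+a_j^2y_j=\lambda y_j.\tag{3}$$
Multiply these equations by $9x$, $-3s$ and $y_j$, respectively, and add them. The terms of degree four on the left cancel, and we get
$$\sum_ja_j^2y_j^2=\lambda\,\big(9x^2-3s^2+\|y\|^2\big).\tag{4}$$

If $y=0$, then (3) gives $s^2(s^2-3x^2)=0$, and the claim holds. For any index $l$ with $y_l\ne0$, (3) gives
$$\lambda=3a_lsy_l+a_l^2,\qquad\text{and so}\qquad|\lambda|\le2a_l.\tag{5}$$

Suppose that $y_j\ne0$ and $y_l\ne0$ with $j<l$. Then $|\lambda|\le2a_j^5\le a_j^2/2$. By (5) for the index $j$ we have $3a_j|y_j|\ge|\lambda-a_j^2|\ge a_j^2/2$, so that $|y_j|\ge a_j/6$. Now (4) implies
$$a_j^4/36\le9|\lambda|\le18a_j^5.$$
This requires $a_j\ge1/648$, which is false.

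It remains to consider a single nonzero coordinate $t=y_j$. Put $h=a_j$. From $|s|^3\le|\lambda|\le2h$ we get $s^2\le1/8$. The bracket in (4) is therefore at least $1-4s^2\ge1/2$, and (4) gives $0<\lambda\le2h^2$. The first equation in (3) now yields $s^2\le1.6\,h^{4/3}$, and the second yields
$$h|t|^3\le3s^2+\lambda\le5h^{4/3}.$$
Hence $t^2\le3h^{2/9}$ and $s^2+t^2\le4h^{2/9}\le4a^{2/9}$. □

Thus, as $a\to0$, all the stationary directions approach three lines of the $(x,s)$ plane, at angles of $60^\circ$ to each other. The bound does not depend on $p$.

To obtain $F$ from a mixture we use a theorem of Seymour and Zaslavsky (1984). Given a probability measure of full support on a path-connected space, and finitely many continuous integrable functions, there is a finite set on which the average of each function equals its integral.

**Lemma 1** *For every $q$ there are $n=n(q)$ and $c_0>0$ with the following property. Any vector of moments of orders one to four that is close enough to that of $N(0,I_q)$ is the moment vector of $n$ equally weighted points. These points have norms at most $1/c_0$, and their last coordinates differ from each other by at least $c_0$.*

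**Proof** Take distinct points $u_1,\dots,u_n$ whose moments up to order six are those of $Z\sim N(0,I_q)$. After a rotation, their last coordinates are distinct. Let $\mathcal P$ be the space of polynomials of degree at most four with no constant term. To each $P\in\mathcal P$ associate the moment functional
$$Q\longmapsto\frac1n\sum_iQ\big(u_i+\nabla P(u_i)\big),\qquad Q\in\mathcal P.$$
The derivative of this map at $P=0$ is the bilinear form $\mathbb E[\nabla P(Z)^T\nabla Q(Z)]$, which is positive definite. The inverse function theorem gives the result. □

Let $G$ be any quartic form on $\mathbb R^p$, and let $B$ be any symmetric matrix with $0<B<I$. For small $\tau>0$, Lemma 1 provides points $u_i$ with mean zero, covariance $I$ and fourth cumulant $\tau G(B^{-1/2}d)$. Take $\mu_i=B^{1/2}u_i$ and $\Sigma=I-B$. This mixture has $n(p)$ groups of equal weight and between-group covariance $B$, and it satisfies
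$$S=I,\qquad\kappa(d)=3+\tau G(d)\quad\text{for }\|d\|=1.\tag{6}$$

## 3 Kurtosis directions as directions for discrimination

The share of the variance of $d^TX$ explained by the groups is
$$\rho(d)=\frac{d^TBd}{d^TSd},$$
and Fisher's ratio is $\rho/(1-\rho)$. Since the normal distribution maximizes entropy for a given variance, the mutual information between $d^TX$ and the group label is at most $-\frac12\log(1-\rho(d))$. A projection with small $\rho(d)$ is therefore almost independent of the label.

We call the eigenvalues $\rho_1\ge\dots\ge\rho_p$ of $S^{-1}B$ the *discriminant eigenvalues*. With known labels one attains $\rho_1$. Every orthogonal basis contains a direction that attains at least the average of the $\rho_i$. The next result shows that the whole set of stationary directions guarantees much less.

**Theorem 2** *Let $p\ge3$.*

*(a) For every mixture with nonconstant kurtosis, and any global maximizer $d_{\max}$ and global minimizer $d_{\min}$ of $\kappa$,*
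$$\max\{\rho(d_{\max}),\rho(d_{\min})\}\ge\rho_p+\frac{2-\sqrt2}{4}\,(\rho_{p-1}-\rho_p).\tag{7}$$
*For any prescribed eigenvalues in $(0,1)$, the right side is the infimum of the left side over such mixtures.*

*(b) For any $1>\rho_1\ge\dots\ge\rho_p>0$ and $\varepsilon>0$, there is a mixture of $n(p)$ equally weighted groups, with these discriminant eigenvalues, in which every stationary direction $d$ is within an angle $\varepsilon$ of one of three coplanar directions and satisfies*
$$\rho(d)\le\rho_p+\tfrac34(\rho_{p-1}-\rho_p)+\varepsilon.\tag{8}$$

**Proof** Take $S=I$, and let $e_1,\dots,e_p$ be orthonormal eigenvectors of $B$ for $\rho_1,\dots,\rho_p$.

Restrict $\kappa$ to the great circle through $d_{\max}$ and $d_{\min}$, and rescale it affinely to have range $[-1,1]$. The result is a real trigonometric polynomial $T$ of degree at most four with $|T|\le1$. For such a polynomial the Bernstein–Szegő inequality states that $(T')^2+16T^2\le16$, see Borwein and Erdélyi (1995, Section 5.1). Hence $\arccos T$ has Lipschitz constant at most four, and the lines $d_{\max}$ and $d_{\min}$ form an angle of at least $\pi/4$. One of them, say $d$, forms an angle $\theta\ge\pi/8$ with $e_p$. Then
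$$\rho(d)\ge\rho_p\cos^2\theta+\rho_{p-1}\sin^2\theta,$$
and (7) follows from $\sin^2(\pi/8)=(2-\sqrt2)/4$.

To see that (7) is sharp, apply (6) to
$$G=\operatorname{Re}(x+is)^4+\gamma(x^2-2xs)\|d\|^2.$$
For $\gamma=0$ the global extremes lie in the $(x,s)$ plane, with maxima at polar angles $0$ and $\pi/2$ and minima at $\pm\pi/4$. As $\gamma\downarrow0$, the global maximizers tend to the line at angle $0$ and the global minimizers to the line at angle $\pi/4$. Choose $B$ so that $e_{p-1}$ and $e_p$ span this plane, with $e_p$ at angle $\pi/8$.

For (b), apply (6) to $G=F$, with $e_p$ along the $x$ axis and $e_{p-1}$ along the $s$ axis. On the three limiting directions of Theorem 1, $\rho$ takes the values $\rho_p$ and $\frac14\rho_p+\frac34\rho_{p-1}$. It suffices to take $a$ small. □

If $\kappa$ is constant, all directions are stationary. So for any positive eigenvalues, the worst-case value of the best stationary direction lies between $0.146\,\rho_{p-1}$ and $\rho_{p-1}$, whatever the $p-2$ largest eigenvalues are. For instance, the groups may explain 99% of the variance in each of $p-2$ uncorrelated variables, and less than 1% in every stationary projection. The angle $\pi/4$ in the proof also shows that the stationary directions can never concentrate near a single line.

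## 4 Two-block directions with no stationary direction nearby

The mixtures in Theorem 2(b) have more than $p+1$ groups. We now show that all stationary directions can be uninformative under the hypotheses of Theorem 2 of PPR. For the kurtosis, these are A1, the existence of a two-block direction with a large gap $V$, and their condition A3, which bounds the remaining coordinates of the centers by a multiple of $V^2$. Property (ii) below implies A3 when one center is placed at the origin.

**Theorem 3** *There are absolute constants $k$ and $K$ such that, for every $p\ge k-1$, $\Delta\ge1$ and $0<\varepsilon<1$, some mixture of $k$ normal groups in $\mathbb R^p$, with $\Sigma=I$, has the following properties:*

*(i) A1 holds, and every weight exceeds $1/(3k)$.*

*(ii) A unit vector projects the centers onto exactly two points, at distance $V>\Delta$, and $\Delta<\|\mu_i-\mu_j\|<KV$ for all $i\ne j$.*

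*(iii) Every stationary direction satisfies $\rho(d)<\varepsilon$.*

*Property (iii) holds on an open set of parameters around this mixture.*

**Proof** We start in $\mathbb R^4$, with $S=I$. Take $F$ from (2) with $4a^{2/9}<\varepsilon/3$, and let $e$ be the fourth coordinate vector. For a small $\sigma$ with $\sigma^2\le1/2$, put
$$B_0=\operatorname{diag}(\varepsilon/3,\ \varepsilon/3,\ 1-\sigma^2,\ 1-\sigma^2),\qquad G=\|d\|^4+\tau F.$$
Let $B$ be the symmetric matrix obtained from $B_0$ by changing its last row and column so that
$$Be=\tfrac14(1-\sigma^2)\nabla G(e).\tag{9}$$
As $\tau\to0$ we have $B\to B_0$. Write $B=RR^T$, with $R$ upper triangular with positive diagonal, and let $\Sigma=I-B$. Fix $\tau>0$ so small that $G$ is positive away from the origin, $R_{33},R_{44}\ge1/2$, and
$$B\le B_0+\tfrac\varepsilon3I,\qquad\tfrac12(I-B_0)\le\Sigma\le2(I-B_0).\tag{10}$$

We next construct centers with covariance $B$ and fourth cumulant $cG$, for small $c>0$. The vector $R^Te$ is a multiple of $e$. By (9), the gradient of $w\mapsto G(R^{-T}w)$ at $e$ is a multiple of $R^{-1}Be=R^Te$, and hence of $e$. Writing $w=(v,t)\in\mathbb R^3\times\mathbb R$, this means that there is no term of degree three in $t$:
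$$G(R^{-T}w)=g_0t^4+6g_2(v)t^2+4g_3(v)t+g_4(v),$$
where $g_j$ is a form of degree $j$.

Let $T$ be the two-valued random variable with mean zero, variance one and third moment $\gamma=(2+cg_0)^{1/2}$. It satisfies $T^2=1+\gamma T$, so $\mathbb ET^4=3+cg_0$. For each value of $T$, use Lemma 1 to choose $U\in\mathbb R^3$ uniform on $n(3)$ points, with $\mathbb E[U\mid T]=0$ and
$$\begin{aligned}
\mathbb E[(v^TU)^2\mid T]&=\|v\|^2+cTg_2(v)/\gamma,\\
\mathbb E[(v^TU)^3\mid T]&=cTg_3(v),\\
\mathbb E[(v^TU)^4\mid T]&=3\|v\|^4+cg_4(v).
\end{aligned}$$
This is possible for small $c$. The vector $(U,T)$ has mean zero and covariance $I$, and expanding the fourth power gives
$$\mathbb E(v^TU+tT)^4=3\|w\|^4+cG(R^{-T}w).$$
Take as centers the $k=2n(3)$ values of $R(U,T)$, with their probabilities as weights. As $c\to0$, the two probabilities of $T$ tend to $(3\pm\sqrt3)/6$. All weights therefore exceed $1/(3k)$ for small $c$.

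We now check the distances. The fourth coordinate of a center is $R_{44}T$, whose two values differ by at least one. By (10), this gap measured in within-group standard deviations is $V\ge1/(\sqrt2\sigma)$. Two centers in the same block differ by at least $c_0/2$ in the third coordinate, whose within-group standard deviation is at most $\sqrt2\sigma$. On the other hand, the centers are bounded by an absolute constant and $\Sigma\ge\sigma^2I/2$. All Mahalanobis distances between centers thus lie between two positive absolute multiples of $1/\sigma$. For small $\sigma$ this gives (ii) in the Mahalanobis metric.

On the unit sphere, $\kappa=3+c+c\tau F$. By Theorem 1 and (10), every stationary direction satisfies
$$\rho(d)=d^TBd\le\varepsilon/3+\|y\|^2+\varepsilon/3<\varepsilon.$$

Add $p-4$ independent standard normal variables, and write $d=(d',d'')$ with $d'\in\mathbb R^4$. The Lagrange conditions are $\nabla G(d')=\lambda d'$ and $\lambda d''=0$. If $d''=0$, the direction is one of those just considered. Otherwise $\lambda=0$, so $G(d')=0$, $d'=0$ and $\rho(d)=0$. Thus (iii) holds in $\mathbb R^p$, and by stability it holds for all nearby parameters.

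Finally, move each center slightly within its hyperplane orthogonal to $e$. Since $k\le p+1$ and both hyperplanes are occupied, a generic move makes the centers affinely independent. It preserves (ii) and (iii). Multiplying $X$ by $\Sigma^{-1/2}$ completes the proof. □

As $\Delta\to\infty$, Theorem 2 of PPR applies to these mixtures, and the value of $\rho$ on the two-block direction tends to one. Yet $\rho<\varepsilon$ on every stationary direction. The vanishing gradient in that theorem therefore cannot be strengthened to the existence of a nearby stationary direction.

## 5 The space generated by the stationary directions

We now take $k=p+1$ and assume A1, so that the discriminant subspace is all of $\mathbb R^p$. This restricts the form $C$ severely, and (6) is no longer available.

Let $v_1,\dots,v_p$ be a basis of $\mathbb R^p$, and let $w_1,\dots,w_p>0$. Consider the mixture with $\Sigma=I$, centers $v_i/\theta$ with weights $\theta^4w_i$, and one more center at the origin with the remaining weight. It satisfies A1. As $\theta\to0$, the distances between centers tend to infinity and $S\to I$. Moreover, the coefficients of the standardized form $C(S^{-1/2}d)$ converge to those of
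$$f(d)=\sum_{i=1}^pw_i(v_i^Td)^4.\tag{11}$$
We may therefore work with the forms (11), provided that the properties we prove survive small perturbations. The following standard fact allows us to embed forms in fewer variables.

**Lemma 2** *If $n\ge2\binom{q+3}{4}$, there are $v_1,\dots,v_n\in\mathbb R^q$, any $q$ of them independent, such that every quartic form near $\|d\|^4$ equals $\sum_iw_i(v_i^Td)^4$, with positive $w_i$ that depend continuously on the form.*

**Proof** The fourth powers of linear forms span the space of quartic forms, and $3\|d\|^4=\mathbb E(Z^Td)^4$ for a standard normal $Z$. A nonzero linear functional that is nonnegative on all fourth powers is therefore positive at $\|d\|^4$. So $\|d\|^4$ is interior to their convex hull.

By the theorem of Steinitz (1916), an interior point of the convex hull of a set in $\mathbb R^D$ is interior to the convex hull of at most $2D$ points of the set. Here $D=\binom{q+3}{4}$. The property persists when we add vectors and move them slightly into general position. Then $\|d\|^4$ has a representation with all $w_i>0$, and the linear map $w\mapsto\sum_iw_i(v_i^Td)^4$ is onto. A right inverse gives the result. □

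### 5.1 Almost all dimensions can be missed

Let $E$ be a finite-dimensional space with a norm $N$ that is $C^1$ away from the origin. Its subspaces and quotients have the same property. Define $b(E)$ as the least integer $b$ such that, for every $\varepsilon>0$, there is an inner product on $E$ for which all stationary directions of $N$ on the unit sphere are within an angle $\varepsilon$ of some set of $b$ directions. A line has $b=1$.

**Lemma 3** *For every nonzero proper subspace $H$ of $E$, $b(E)\le b(H)+b(E/H)$.*

**Proof** Identify $E/H$ with a complement $Y$ of $H$. Fix inner products on $H$ and $Y$, and make the two spaces orthogonal. Up to a change of inner product, the norm $N$ is the function $(x,y)\mapsto N(x+\tau y)$, for any $\tau>0$. We show that, as $\tau\to0$, every limit of stationary points of this function is stationary either for $N$ on $H$ or for the quotient norm on $Y$. This implies the lemma.

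At a stationary point, the gradient $\varphi=\nabla N(x+\tau y)$ is bounded and has components
$$\varphi_H=\lambda x,\qquad\varphi_Y=(\lambda/\tau)\,y,\qquad\lambda=N(x+\tau y).$$
Take a convergent sequence of such points. If $x$ has a nonzero limit, then $\lambda$ is bounded below. Hence $y\to0$, and the limit is stationary on $H$.

If $x\to0$, then $\|y\|\to1$, so $\lambda/\tau=N(x/\tau+y)$ is bounded. Along a subsequence, $x/\tau\to x^*$ and $y\to y^*$. The limit functional $\nabla N(x^*+y^*)$ vanishes on $H$, so it is the gradient of the quotient norm at $y^*$. It is proportional to $y^*$, as required. □

**Theorem 4** *There is a sequence $b_p=o(p)$ with the following property. For all $\varepsilon,\Delta>0$, some mixture with $k=p+1$ and $\Sigma=I$ satisfies A1, has distances between centers larger than $\Delta$, and has all its stationary directions within an angle $\varepsilon$ of a set of $b_p$ directions.*

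**Proof** Let $b_p=b(\ell_4^p)$. In coordinates that are orthonormal for any inner product, the fourth power of the $\ell_4^p$ norm has the form (11). By stability, it suffices to prove that $b_p=o(p)$. By Lemma 3 the sequence is subadditive, so $b_p/p$ has a limit $\beta\in[0,1]$.

Fix $q\ge3$ and $n$ as in Lemma 2. For every $a$ there is $\tau>0$ such that $\|d\|^4+\tau F$ is the fourth power of the norm of a $q$-dimensional subspace $E_a\subset\ell_4^n$. Choose a chain
$$E_a=H_0\subset H_1\subset\dots\subset H_{n-q}=\ell_4^n$$
in which the dimension increases by one at each step. Taking $\ell_4$ sums of $M$ copies gives a chain of subspaces of $\ell_4^{nM}$. Its first term is the sum of $M$ copies of $E_a$, and its $n-q$ successive quotients are isometric to $\ell_4^M$.

Given an accuracy, choose $a$ by Theorem 1 so that the stationary directions of each copy of $E_a$ are close enough to three directions. The limit statement in the proof of Lemma 3, applied to these copies and then along the chain, gives
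$$b_{nM}\le3M+(n-q)\,b_M.$$
Divide by $M$ and let $M\to\infty$. We obtain $n\beta\le3+(n-q)\beta$, that is, $\beta\le3/q$. Since $q$ is arbitrary, $\beta=0$. □

### 5.2 The span can be a proper subspace

Theorem 4 does not exclude that the stationary directions span $\mathbb R^p$ in an ill-conditioned way. The next result shows that even this can fail.

**Theorem 5** *For every $p\ge30$ and $\Delta>0$, some mixture with $k=p+1$ and $\Sigma=I$ satisfies A1, has distances between centers larger than $\Delta$, and has exactly $p$ stationary directions, all contained in a hyperplane.*

**Proof** Consider a continuous family of quartic forms on $\mathbb R^l$, indexed by a compact interval. Call it *reversing* if it has two properties. First, each member has exactly $l$ stationary directions, all nondegenerate. Second, the determinant of unit vectors along these directions, followed continuously, has strictly opposite signs at the two ends of the interval. Some member of a reversing family has linearly dependent stationary directions. By stability and the implicit function theorem, a uniformly small continuous perturbation of a reversing family is reversing. It is therefore enough to find a reversing family of the form (11).

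We begin with $l=3$ and the form $2s^3x+st^3$. The Lagrange conditions are
$$2s^3=\lambda x,\qquad6s^2x+t^3=\lambda s,\qquad3st^2=\lambda t.$$
If $t\ne0$, they give in turn $\lambda=3st$, $s\ne0$, $2s^2=3tx$ and $9x^2-\frac92tx+t^2=0$. The last equation is impossible. The stationary directions are thus $(1,0,0)$ and $(1,\pm\sqrt3,0)$, and the last two are nondegenerate.

For small $\gamma>0$, consider the family
$$f_\delta=s\,(2s^2x+t^3+\gamma tx^2-\delta x^3),\qquad|\delta|\le\gamma.$$
The two nondegenerate directions move by $O(\gamma)$. Any other stationary direction has the form $(1,s,t)$ with $|s|,|t|\le1/10$. Put $m=2s^2+t^3+\gamma t-\delta$ and $D=1+s^2+t^2$. The function in this chart is $sm/D^2$, and its stationary points satisfy
$$m\,(1-4s^2/D)=-4s^2,\qquad s\,(3t^2+\gamma-4tm/D)=0.$$
The first equation gives $m\le0$, and hence $|m|\le|t|^3+2\gamma$. The bracket in the second equation is then positive. So $s=0$ and $t^3+\gamma t=\delta$, which has a single real solution. At this point the mixed second derivative is nonzero and the second derivative in $t$ is zero, so the point is nondegenerate.

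The determinant of the three directions is a nonzero constant times $t/\sqrt{1+t^2}$, plus $O(\gamma)$. For $\delta=\pm\gamma$ we have $t\sim\pm\gamma^{1/3}$. The family is therefore reversing when $\gamma$ is small.

The family $\|d\|^4+\tau f_\delta$ is also reversing. By Lemma 2 with $q=3$ and $n=p$, for small $\tau>0$ it equals $\sum_{i=1}^pw_i(\delta)(v_i^Td)^4$, with positive weights and any three of the $v_i$ independent.

Suppose now that we have such a family in $\mathbb R^l$, with $l<p$ and any $l$ of the $v_i$ independent. Choose numbers $h_i$ so that any $l+1$ of the vectors $(v_i,h_i)$ are independent, and consider
$$\sum_{i=1}^pw_i(\delta)\,(v_i^Td+\eta h_iz)^4,\qquad(d,z)\in\mathbb R^{l+1}.$$
For $\eta=0$ the stationary directions are the $z$ axis and the $l$ previous ones. The latter remain nondegenerate because the form is positive on them.

For small $\eta>0$, use the chart $(\eta u,1)$, with $\eta\|u\|\le1$, around the $z$ axis. The function on the sphere becomes
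$$\frac{\eta^4\,\Pi(u)}{(1+\eta^2\|u\|^2)^2},\qquad\Pi(u)=\sum_iw_i(\delta)(v_i^Tu+h_i)^4.$$
At a stationary point, $u^T\nabla\Pi\le2\Pi$. Since the quartic part of $\Pi$ is positive definite, this bounds $u$ uniformly in $\eta$ and $\delta$. On bounded sets, the function divided by $\eta^4$ tends to $\Pi$ in $C^2$.

The function $\Pi$ is strictly convex and has a single stationary point. There the residuals $r_i=v_i^Tu+h_i$ are not all zero, and they satisfy $\sum_iw_ir_i^3v_i=0$. At least $l+1$ of them are therefore nonzero, and the Hessian $12\sum_iw_ir_i^2v_iv_i^T$ is positive definite.

For small $\eta$ there is thus exactly one new stationary direction. It is nondegenerate and tends to the $z$ axis, so the new family is reversing. Induction up to $l=p$ completes the proof. □

## 6 Conclusions

We have shown that the stationary directions of the kurtosis can concentrate near a plane in any dimension. Their worst-case discriminating power is of the order of the second smallest discriminant eigenvalue. Affinely independent centers, large distances between groups and a well separated two-block direction do not ensure that any stationary direction is informative. Searching over all local extremes and saddle points does not remove this limitation.

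These are worst-case results for the population kurtosis. The coefficients in (2) decrease very fast, the kurtosis in Theorem 3 is close to three, and the mixtures in Section 5 have $p$ groups of small weight. The examples do not rule out informative directions for procedures that force a full orthogonal basis, such as that of Peña and Prieto (2001), since the average discriminant eigenvalue is always attained in such a basis. We have not determined the best constant between (7) and (8) for the set of all stationary directions, or the smallest order of $b_p$ in Theorem 4.
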